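# Doubly Logarithmic Adaptivity Gaps for Stochastic Probing: Disjoint XOS Functions and Bounded-Depth Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic probing, each element is active independently with a known probability. We probe elements subject to a prefix-closed constraint and receive the value of the active elements we find. Gupta, Nagarajan and Singla showed that if the objective is a maximum of $W$ non-negative linear functions, then adaptive strategies beat non-adaptive ones by a factor of at most $O(\log W)$. In their nearly matching example, the linear functions overlap heavily and the maxima are deeply nested.

We determine how far their bound improves when either feature is absent. Even for linear functions with *disjoint supports*, the adaptivity gap is unbounded. Its worst-case value is $(1+o(1))\log_\varphi\ln W$, where $\varphi$ is the golden ratio. If each element occurs in at most $\Delta$ linear functions, the value is $(1+o(1))\big(\log_\varphi\ln W+\frac{\ln\Delta}{\ln(\mathrm e+\ln\Delta)}\big)$. For read-once formulas of sums and maxima on $n$ elements, with maxima nested $d$ deep, the worst-case gap is $\Theta\big(\frac{d^2}{\log(d+1)}\log\log n\big)$ once $n$ is large enough in terms of $d$.

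## 1 Introduction

Consider a ground set of $n$ elements, where element $e$ is active independently with a known probability $p_e$. Probing an element reveals whether it is active. The sequence of probes must belong to a given prefix-closed family, and our reward is $f(A)$, where $A$ is the set of active probed elements. An adaptive strategy may use earlier outcomes to choose its next probe, while a non-adaptive strategy fixes all its probes in advance. The *adaptivity gap* is the ratio of their optimal expected rewards.

For a concrete case, imagine a laboratory with $W$ candidate products, of which it will launch one. Each candidate has its own list of possible experiments, and each successful experiment adds to that candidate's value. Resources limit which experiments can be run. An adaptive laboratory can abandon candidates that fail early, whereas a non-adaptive one can run all its experiments in parallel.

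The objective here is a *monotone XOS function*, $f(S)=\max_{i\le W}\mathbf a_i(S)$, where the $\mathbf a_i$ are non-negative linear functions. The number $W$ is its *width*. Gupta, Nagarajan and Singla [GNS17] bounded the adaptivity gap of such functions by $O(\log W)$. They also gave an example with gap $\Omega(\log W/\log\log W)$. Its elements are the edges of a tree, and $f(S)$ is the largest number of edges of $S$ on a root-leaf path. We call this the *tree function*.

The tree function looks quite different from the laboratory's objective. Some of its elements occur in $W^{1-o(1)}$ linear functions, and it nests about $\log W/\log\log W$ maxima. The adaptive strategy gains a constant at each level of nesting. The laboratory has no shared elements and only one maximum, so one might expect its gap to be constant. This leads to our question: *how much of the logarithmic gap remains when the linear functions overlap little, or when the maxima are not deeply nested?*

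### 1.1 Our Results

**Bounded overlap.** Our first result shows that a constant bound is impossible even with no overlap, and identifies the leading constant. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.1 (Disjoint Supports).** *Consider monotone XOS functions of width at most $W$ whose linear functions have disjoint supports. As $W\to\infty$, their worst-case adaptivity gap under prefix-closed constraints is*
$$(1+o(1))\log_\varphi\ln W .$$
*The lower bound holds with $0/1$ coefficients and a partition matroid constraint. Under a cardinality constraint, the worst-case gap is still at least $(1-o(1))\log_2\ln W$.*

The *frequency* of an XOS representation is the largest number of linear functions that give one element a positive coefficient. The effects of frequency and width turn out to be additive. Write $L(\Delta):=\ln\Delta/\ln(\mathrm e+\ln\Delta)$.

**Theorem 1.2 (Bounded Frequency).** *For monotone XOS functions of width at most $W$ and frequency at most $\Delta$, the worst-case adaptivity gap under prefix-closed constraints is*
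$$(1+o(1))\big(\log_\varphi\ln W+L(\Delta)\big)$$
*as $W\to\infty$, uniformly over $1\le\Delta\le W$.*

**Bounded nesting.** A *read-once formula* is a tree of sum gates and max gates with arbitrary fan-in. Its inputs are terms $w_e\cdot\mathbf 1(e\in S)$ with $w_e\ge0$, and each element occurs at most once. Its *depth* is the largest number of max gates on a path from the output to an input.

These formulas compute monotone XOS functions, possibly of exponential width. The objectives of Theorem 1.1 have depth one, and the tree function of a height-$d$ tree has depth $d$.

**Theorem 1.3 (Read-Once Formulas).** *For every $d\ge1$ there is an $n_0(d)$ such that the following holds for $n\ge n_0(d)$. The worst-case adaptivity gap of read-once formulas of depth at most $d$ on at most $n$ elements, under prefix-closed constraints, is*
$$\Theta\!\left(\frac{d^2}{\ln(d+1)}\,\ln\ln n\right),$$
*with absolute implied constants. For all $d\ge1$ and $n\ge16$, the gap is $O(d^4\ln\ln n)$.*

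### 1.2 Our Techniques

The lower bound in Theorem 1.1 is an elimination tournament. Suppose $N_j$ candidates survive stage $j$, so that a stage-$j$ experiment succeeds with probability about $N_j/N_{j-1}$. A non-adaptive strategy can test $N_{j-1}$ candidates in both stages $j-1$ and $j$. About $N_jN_{j-1}/N_{j-2}$ of them pass both tests. We can therefore hold its value near one by making $\ln N_j$ follow a Fibonacci recurrence.

For the upper bound, we follow the probability that a given linear function will be the eventual maximizer, conditioned on the probes so far. The reciprocal of this probability plays the role of $N_j$. We show that its logarithm obeys essentially the same recurrence, for arbitrary coefficients and strategies. The main ingredient is a comparison of adaptive and non-adaptive tail probabilities that loses almost nothing in the exponent.

For formulas, the lower bound replaces each experiment by a tree function and then nests the tournaments. The upper bound charges each probe to the first max gate whose choice substantially biases that probe's outcome. A martingale then converts information about that choice into non-adaptive value.

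### 1.3 Related Work

Stochastic probing was formulated in [GN13]. General probing constraints, and the non-adaptive strategy that follows a random path of the decision tree, were studied in [GNS16, GNS17]. For monotone submodular functions the gap is exactly $2$ [BSZ19]. Norm objectives are treated in [PRS23, KMS24].

Li, Liu and Zhang [LLZ25] proved an $O(\log^2n)$ bound for all XOS functions, and a tight $\Theta(\log n/\log\log n)$ bound for $0/1$ coefficients. Rubinstein and Singla [RS26] gave a $\widetilde\Omega(\log^2n)$ lower bound, using deep trees that reuse elements. For disjoint supports or constant depth, we know of no earlier super-constant lower bound or doubly logarithmic upper bound.

Disjoint groups are the classical hard instance for prophet and secretary problems, where they force a ratio of $\Omega(\log n/\log\log n)$ [BIK07]. Theorem 1.1 shows that their adaptivity gap is exponentially smaller. The cost of evaluating Boolean read-once formulas is a different problem, with polynomial adaptivity gaps [HKLW22].

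Several ideas below come from earlier work. Our constructions use the tree function of [GNS17] as a component. Elimination is standard in best-arm identification [KKS13]. Doubly logarithmic gaps arise in stochastic orienteering [GKNR12, BN14], and Fibonacci exponents arise in Vöcking's analysis of load balancing [Vöc03]. Measuring information about a maximizer follows [RVR16, RZ16], and our tail comparison is a decoupling inequality in the tradition of [dlPG99].

## 2 Preliminaries and Notation

**Strategy trees.** An adaptive strategy is a finite binary tree $\mathcal T$. Each internal node probes an element and has a *yes* arc and a *no* arc, and no element repeats on a path. Running the strategy gives a random walk that ends at a leaf $\ell$. Along a path we identify nodes with their elements, and call a node *active* if the walk takes its yes arc.

For a node $v$, let $A_v$ be the set of active elements found before arriving at $v$. Let $P_v$ be the set of elements on the path to $v$, including $v$'s own element if $v$ is internal. Throughout, $R$ contains each element $e$ independently with probability $p_e$, and is independent of the walk. Define
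$$\mathsf{adap}=\mathbb E_\ell f(A_\ell),\qquad \mathsf{alg}=\mathbb E_\ell\mathbb E_Rf(R\cap P_\ell),\qquad \mathsf{na}=\max_\ell\mathbb E_Rf(R\cap P_\ell).$$
Every path of a feasible tree is a feasible non-adaptive strategy. It therefore suffices to bound $\mathsf{adap}$, for every tree, in terms of $\mathsf{na}$ or of $\mathsf{alg}\le\mathsf{na}$. In doing so we may assume that all $p_e>0$, and we ignore nodes that are reached with probability zero.

**Conditioned walks.** Any distribution $Q$ on the leaves is a walk, with yes-probabilities $q_v=Q[v\text{ active}\mid v\text{ reached}]$. For any numbers $c_v$ attached to the nodes,
$$\mathbb E_Q\sum_{v\in A_\ell}c_v=\mathbb E_Q\sum_{v\in P_\ell}q_vc_v.\tag{1}$$
Let $\mathrm{kl}(q,p)$ be the relative entropy between Bernoulli distributions. If $Q'=Q(\cdot\mid E)$ has yes-probabilities $q'_v$, the chain rule gives
$$\mathbb E_{Q'}\sum_{v\in P_\ell}\mathrm{kl}(q'_v,q_v)=\ln\frac1{Q(E)}.\tag{2}$$
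We also use two standard consequences of the variational formula and of data processing. For real $x$, distributions $\nu,\mu$ and an event $B$,
$$qx\le\mathrm{kl}(q,p)+p(\mathrm e^x-1),\tag{3}$$
$$\mathrm{KL}(\nu\|\mu)\ge\nu(B)\ln\frac1{\mu(B)}-\ln2.\tag{4}$$

**Large elements.** Call $e$ *large* if $f(\{e\})>1$.

**Lemma 2.1.** *If $f$ is non-negative and monotone and $\mathbb Ef(R\cap P)\le\mu<1$, then $\sum_{\text{large }e\in P}p_ef(\{e\})\le\mu/(1-\mu)$.*

*Proof.* By Markov's inequality, $R\cap P$ contains no large element with probability at least $1-\mu$. So a given large $e\in P$ is its only large element with probability at least $p_e(1-\mu)$. These events are disjoint, and on each of them the value is at least $f(\{e\})$. ∎

## 3 XOS Functions of Bounded Frequency

This section proves Theorems 1.1 and 1.2. Since $L(1)=0$, one upper bound serves both.

### 3.1 Adaptivity Gap Upper Bound

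**Proof idea.** Let $h$ be the probability that the maximizing linear function would exceed one on a fresh sample of the current path. Its conditional probability of being the maximizer cannot be much smaller than $h/\Delta$. On the other hand, each adaptive gain of slightly more than one multiplies that conditional probability by about $1/h$ or more. Combining these two statements gives the recurrence.

Fix $\varepsilon\in(0,1/10]$, and put $c=1+\varepsilon$ and $\gamma=1-2\varepsilon$. Implied constants in this subsection may depend on $\varepsilon$, and $W$ is large. We use the following lemma, which is proved in §3.2.

**Lemma 3.1.** *There is a constant $C=C(\varepsilon)$ with the following property. Let $\mathbf a$ be linear with coefficients in $[0,1]$, and let $h(P)=\Pr[\mathbf a(R\cap P)>1]$. Then every strategy tree satisfies*
$$\mathbb E_\ell\big[h(P_\ell)^{-\gamma}\,;\ \mathbf a(A_\ell)>c\big]\le C.$$

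Here $\mathbb E[Y;E]$ denotes the expectation of $Y$ restricted to the event $E$.

**Normalization.** Scale $f$ so that $\mathsf{na}=1-\varepsilon$. By Lemma 2.1 and (1), large elements contribute at most $1/\varepsilon$ to $\mathsf{adap}$. Set their coefficients to zero. All coefficients are now in $[0,1]$, and $\mathsf{na}\le1-\varepsilon$.

Let $h_i(P)=\Pr[\mathbf a_i(R\cap P)>1]$. We use Finner's inequality [Fin92]: if events $B_i$ are determined by subsets of a family of independent variables, and each variable belongs to at most $\Delta$ of the subsets, then $\Pr[\bigcap_iB_i]\le\prod_i\Pr[B_i]^{1/\Delta}$. By Markov's inequality, $f(R\cap P_\ell)\le1$ with probability at least $\varepsilon$. Hence every leaf satisfies
$$\sum_ih_i(P_\ell)\le H:=\Delta\ln(1/\varepsilon).\tag{5}$$

We also need a Chernoff bound. For $y\ge1$, probing $v$ multiplies the conditional expectation of $y^{\mathbf a_i(A)}$ by at most $\exp((y-1)p_v\mathbf a_i(v))$. Moreover, $\sum_vp_v\mathbf a_i(v)\le1$ on every path. Starting from any node, we therefore have
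$$\Pr[\mathbf a_i\text{ gains more than }y\text{ in the rest of the walk}]\le(\mathrm e/y)^y.\tag{6}$$

**Following the maximizer.** Let $Z$ be the least index maximizing $\mathbf a_i(A_\ell)$, and let $z_i(v)=\Pr[Z=i\mid v\text{ reached}]$. For an integer $s\ge0$, define the following nodes of the walk, when they exist:

- $\rho_i(s)$ is the first node with $z_i\ge\mathrm e^{-s}$.
- $\tau_i(s)$ is the first node $v$ with $\mathbf a_i(A_v)>\mathbf a_i(A_{\rho_i(s)})+c$, and $\tau_i^-(s)$ is its parent.

Set
$$K=\ln^3W,\qquad s_0=\lceil\ln(KW)\rceil,\qquad D=\ln(KH)+1+\frac{\ln K+1}\gamma,\qquad s^*=\lceil D+1\rceil,$$
and let $y>\mathrm e$ solve $y\ln(y/\mathrm e)=s^*+\ln K$.

**Claim 3.2.** *With probability $1-O(\ln^{-2}W)$, the index $i=Z$ satisfies all of the following.*

*(a) $z_i(\mathrm{root})\ge\mathrm e^{-s_0}$.*

*(b) $z_i(v)\ge h_i(P_v)/(KH)$ at every node $v$ of the walk.*

*(c) For every $s\le s_0$ such that $\tau_i(s)$ exists, $z_i(\tau_i(s))\ge z_i(\rho_i(s))\cdot h_i(P_{\tau_i^-(s)})^{-\gamma}/K$.*

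*(d) If $\rho_i(s^*)$ exists, then $\mathbf a_i$ gains at most $y$ from that node on.*

*Proof.* Part (a) fails with probability at most $W\mathrm e^{-s_0}\le1/K$.

For (b), fix $i$ and let $v$ be the first node violating the inequality. Then
$$\Pr[Z=i,\ v\text{ exists}]=\mathbb E[z_i(v);\,v\text{ exists}]\le\frac{\mathbb E\,h_i(P_\ell)}{KH}.$$
By (5), the sum over $i$ is at most $1/K$.

For (c), fix $i$ and $s$, and condition on $\rho=\rho_i(s)$. Apply Lemma 3.1 to the subtree at $\rho$, cut off at $\tau=\tau_i(s)$. Including the elements above $\rho$ can only increase $h_i$, so $\mathbb E[h_i(P_{\tau^-})^{-\gamma};\,\tau\text{ exists}\mid\rho]\le C$. Consequently
$$\Pr[Z=i,\text{ violation}]=\mathbb E[z_i(\tau);\text{ violation}]\le\frac CK\,\mathbb E[z_i(\rho);\,\rho\text{ exists}]\le\frac CK\Pr[Z=i].$$
Summing over $i$ and $s$ gives $C(s_0+1)/K$.

For (d), the definition of $\rho_i$ gives $\Pr[\rho_i(s^*)\text{ exists}]\le\mathrm e^{s^*}\Pr[Z=i]$. By (6), the failure probability is at most $\mathrm e^{s^*}(\mathrm e/y)^y=1/K$. ∎

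Let $\psi>1$ solve $\psi^2=\gamma\psi+1$, and put $k=\lceil\log_\psi(2s_0)\rceil$.

**Claim 3.3.** *If (a)–(d) hold, then $f(A_\ell)\le(k+1)c+y$.*

*Proof.* We omit the subscript $i=Z$, and may assume that $\mathbf a(A_\ell)>kc$. Let $\sigma_j$ be the least $s\ge0$ such that $\rho(s)$ exists and $\mathbf a(A_{\rho(s)})\le jc$. By (a), we have $s_0\ge\sigma_0\ge\sigma_1\ge\cdots$. By definition, any node $v$ of the walk with $\mathbf a(A_v)\le jc$ satisfies $\sigma_j\le\ln(1/z(v))+1$.

Fix $j<k$ and take $s=\sigma_j$. Then $\tau=\tau(s)$ exists. We have $\mathbf a(A_{\tau^-})\le(j+1)c$, and $\mathbf a(A_\tau)\le(j+2)c$ because coefficients are at most one. Write $x=\ln(1/h(P_{\tau^-}))$. Part (b) at $\tau^-$ and part (c) give, respectively,
$$\sigma_{j+1}\le x+\ln(KH)+1,\qquad\sigma_{j+2}\le\sigma_j-\gamma x+\ln K+1.$$
Eliminating $x$ and putting $u_j=\sigma_j-D$, we obtain
$$u_{j+2}+\gamma u_{j+1}\le u_j.$$
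Thus $U_j:=u_j+u_{j+1}/\psi$ satisfies $U_{j+1}\le U_j/\psi$. Since $U_0\le2s_0$, we get $U_k\le1$. As $u_{k+1}\le u_k$, this forces $u_{k+1}\le1$, and hence $\sigma_{k+1}\le s^*$.

So $\rho(s^*)$ exists, and the value of $\mathbf a$ on arrival there is at most $(k+1)c$. Part (d) completes the proof. ∎

It remains to bound the contribution of the failure event in Claim 3.2. By (6), $\Pr[f(A_\ell)>x]\le W\mathrm e^{-x}$ for $x\ge\mathrm e^2$. That event therefore contributes at most $O(\ln^{-2}W)\cdot\ln W+1=O(1)$.

Since $s^*+\ln K=\ln\Delta+\Theta(\ln\ln W)$, we have $y\le(1+o(1))L(\Delta)+o(\ln\ln W)$, uniformly in $\Delta$. For the original function $f$, we conclude that
$$\frac{\mathsf{adap}}{\mathsf{na}}\le\frac{1+\varepsilon+o(1)}{1-\varepsilon}\big(\log_\psi\ln W+L(\Delta)\big).$$
As $\varepsilon\to0$ we have $\psi\to\varphi$. This proves the upper bounds in Theorems 1.1 and 1.2.

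### 3.2 Proof of Lemma 3.1

We show that for every $\eta\in(0,1]$, the event $E=\{\mathbf a(A_\ell)>c,\ h(P_\ell)\le\eta\}$ has probability $O(\eta^{1-\varepsilon})$. Since $h(P_\ell)>0$ whenever $\mathbf a(A_\ell)>c$, and $\gamma<1-\varepsilon$, summing over dyadic ranges of $h$ then gives the lemma.

Cut the tree as soon as the value exceeds $c$. This can only increase $\Pr[E]$, and it ensures that $\mathbf a(A_\ell)\le3$. Assume $\Pr[E]>0$. Let $Q$ be the walk conditioned on $E$, with yes-probabilities $q_v$, and let $I=\ln(1/\Pr[E])$. We will find a leaf in $E$ whose value a fresh sample can nearly reproduce with probability about $\mathrm e^{-I}$.

Put $\theta=\varepsilon/3$ and $\delta=\varepsilon^2\theta^2/25$. Call a node *heavy* if $\mathbf a(v)>\delta$, and *light* otherwise.

**Heavy nodes.** The *type* of a heavy node is $\lfloor\mathbf a(v)/\delta^2\rfloor$. Along a path, list the heavy nodes of each type, and cut each list after every active node. This gives at most $3/\delta+1/\delta^2$ *runs*.

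For a heavy node $v$, let $B_v$ be the part of its run up to and including $v$, and let $\mu_v=\Pr[R\cap B_v\ne\emptyset]$. Both depend only on $v$. Let $\mu'_v$ be the corresponding probability for the previous node of the run, or zero if there is none. Then $\mu_v-\mu'_v=p_v(1-\mu'_v)\ge p_v(1-\mu_v)$. By (3),
$$(1-\theta)q_v\ln\frac1{\mu_v}\le\mathrm{kl}(q_v,p_v)+p_v(\mu_v^{\theta-1}-1)\le\mathrm{kl}(q_v,p_v)+(\mu_v-\mu'_v)\mu_v^{\theta-1}.$$
Over one run, the last terms sum to at most $\int_0^1x^{\theta-1}dx=1/\theta$. Define
$$\mathrm{cost}(\ell)=\sum_{\text{light }v\in P_\ell}\mathrm{kl}(q_v,p_v)+\sum_{\text{heavy }v\in A_\ell}\ln\frac1{\mu_v}.$$
With $C_0=(3/\delta+1/\delta^2)/\theta$, equations (1) and (2) give
$$(1-\theta)\,\mathbb E_Q\,\mathrm{cost}(\ell)\le I+C_0.\tag{7}$$

**Light nodes.** Let $Y$ be the value of the active light nodes. Given $\ell$, let $Y'$ be the value of a fresh set that contains each light $v\in P_\ell$ independently with probability $q_v$. Let $m=\mathbb E[Y'\mid\ell]$.

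Under $Q$, the difference $Y-m$ is a sum of martingale differences. Both $\mathbb E(Y-m)^2$ and $\mathbb E(Y'-m)^2$ are therefore at most
$$\mathbb E_Q\sum_{\text{light }v\in P_\ell}q_v\mathbf a(v)^2\le\delta\,\mathbb E_QY\le3\delta.$$
The cross term vanishes, so $\mathbb E(Y-Y')^2\le6\delta$. Hence $\omega(\ell):=\Pr[Y'<Y-\varepsilon/2\mid\ell]$ satisfies $\mathbb E_Q\,\omega\le24\delta/\varepsilon^2<\theta^2$.

**Choosing a leaf.** By Markov's inequality, $\omega>\theta$ has $Q$-probability less than $\theta$. By (7), $\mathrm{cost}>(I+C_0)/(1-\theta)^2$ has $Q$-probability at most $1-\theta$. Fix a leaf $\ell\in E$ at which neither occurs.

Let $r$ be the probability that the light elements of $R\cap P_\ell$ have value at least $Y-\varepsilon/2$. By (4),
$$(1-\theta)\ln(1/r)\le\ln2+\sum_{\text{light }v\in P_\ell}\mathrm{kl}(q_v,p_v).$$
Suppose that $R$ achieves this value and also meets $B_v$ for each active heavy $v$. The sets $B_v$ are disjoint, there are at most $3/\delta$ of them, and coefficients of one type differ by at most $\delta^2$. Hence $\mathbf a(R\cap P_\ell)\ge\mathbf a(A_\ell)-\varepsilon/2-3\delta>1$.

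By independence, $\eta\ge h(P_\ell)\ge r\prod_{\text{heavy }v\in A_\ell}\mu_v$. Therefore
$$\ln\frac1\eta\le\frac{\mathrm{cost}(\ell)+\ln2}{1-\theta}\le\frac{I+C_0+\ln2}{(1-\theta)^3}.$$
Since $(1-\theta)^3\ge1-\varepsilon$, we obtain $\Pr[E]\le2\mathrm e^{C_0}\eta^{1-\varepsilon}$. ∎

### 3.3 Adaptivity Gap Lower Bound

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For a large integer $k$, set
$$t=k^3,\qquad N_j=t^{F_{k-j+3}-1}\quad(0\le j\le k),\qquad p_j=\frac{2N_j}{N_{j-1}}\quad(1\le j\le k).$$
Then $N_k=t$, $N_{j-2}=tN_{j-1}N_j$, and $p_1\le\dots\le p_k=2/t$.

There are $N_0$ disjoint groups. Each has one element of every *stage* $j=1,\dots,k$, active with probability $p_j$. The value $f(S)$ is the largest number of elements of $S$ in one group. We may probe at most $N_{j-1}$ elements of stage $j$, which is a partition matroid constraint.

- The adaptive strategy starts with all groups. In stage $j$ it probes the $N_{j-1}$ surviving groups and keeps $N_j$ of those whose element is active. The expected number of active elements is $2N_j$, so by Chernoff's bound the stage fails with probability at most $\mathrm e^{-N_j/4}\le\mathrm e^{-t/4}$. The strategy obtains value $k$ with probability $1-o(1)$.

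- Consider a fixed feasible set. Its value is at most one plus the number of pairs of active probed elements in a common group. The expected number of these pairs is at most
$$\sum_{j=2}^kN_{j-1}p_j\cdot kp_{j-1}=\sum_{j=2}^k\frac{4kN_jN_{j-1}}{N_{j-2}}\le\frac{4k^2}t=\frac4k.$$

The gap is thus $(1-o(1))k$. Since $\ln\ln N_0=(1+o(1))k\ln\varphi$, choosing the largest $k$ with $N_0\le W$ proves the main lower bound of Theorem 1.1.

#### 3.3.1 A Lower Bound for Larger Frequency

We append the tree function of [GNS17], with different parameters. Give each group its own complete $b$-ary tree of height $r$, where $b=\lceil r\ln^2r\rceil$. Each edge is active with probability $p=1/(r\ln r)$.

A linear function now counts the $k$ elements of a group and the edges of one root-leaf path in that group's tree. The width is $N_0b^r$ and the frequency is $b^r$. In addition to the stage budgets, all probed edges must have their upper endpoints on one root-leaf path of one tree. Call that path the *spine*.

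- The adaptive strategy runs the tournament and then descends the tree of a survivor. At each vertex it probes all $b$ child edges and follows an active one if there is one. Each level fails with probability at most $\mathrm e^{-bp}\le1/r$. The expected value is $(1-o(1))(k+r)$.

- For a fixed feasible set, any root-leaf path contains at most one probed edge off the spine. So the value is at most one, plus the pairs counted above, plus the number of active spine edges and active stage elements of the spine's group. Its expectation is at most $1+4/k+rp+2k/t$, which tends to one as $k,r\to\infty$.

For $\ln W\le\Delta\le\sqrt W$, take $k$ and $r$ maximal with $N_0\le\sqrt W$ and $b^r\le\Delta$. Then $k=(1+o(1))\log_\varphi\ln W$ and $r=(1+o(1))L(\Delta)$.

For $\Delta<\ln W$, the term $L(\Delta)$ is negligible and we omit the trees. For $\Delta>\sqrt W$, the term $\log_\varphi\ln W$ is negligible and we use one tree with no tournament. This completes the proof of Theorem 1.2.

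#### 3.3.2 A Lower Bound for Cardinality Constraints

We make all stages equally expensive. Keep $t=k^3$ and $N_k=t$, but now let $N_{j-1}=tN_j^2$. Each of the $N_0$ groups has $N_0/N_{j-1}$ elements of stage $j$, each active with probability $4N_j/N_0$. These probabilities sum to $\mu_j=4/(tN_j)\le1$, which increases with $j$. The objective is again the largest count in a group, and any $kN_0$ elements may be probed.

- The adaptive strategy probes all stage-$j$ elements of the $N_{j-1}$ survivors, using $N_0$ probes. A group has an active one with probability at least $\mu_j/2=2N_j/N_{j-1}$. As before, the value is at least $k$ with probability $1-o(1)$.

- For a fixed set, charge each active pair in a common group to its element of later stage, breaking ties arbitrarily. A probed element of stage $j$ has expected charge at most $(4N_j/N_0)\cdot k\mu_j=16k/(tN_0)$. The expected value is thus at most $1+16/k$.

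Here $\ln\ln N_0=(1+o(1))k\ln2$. This completes the proof of Theorem 1.1.

## 4 Read-Once Formulas

This section proves Theorem 1.3. Call a set of elements *compatible* if no two of them have a max gate as their lowest common ancestor in the formula. Then $f(S)$ is the largest weight of a compatible subset of $S$. In particular, every subformula is monotone and subadditive. A *node of $g$* is a node of the strategy tree whose element occurs in the subformula $g$.

### 4.1 Adaptivity Gap Upper Bound

Assume $n\ge16$. The next lemma handles one max gate. It bounds the value of the probes whose outcomes are strongly biased by the gate's choice.

**Lemma 4.1.** *Let $g=\max_ig_i$ be a read-once formula of depth at most $d$ on at most $n$ elements. Let $Q$ be a walk with yes-probabilities $q_v$, and let $Z$ be an index determined by its leaf. For a node $v$ of $g_i$, let $q_v^+$ be its yes-probability under $Q(\cdot\mid Z=i)$. Suppose that every node in a set $M$ of nodes of $g$ satisfies*
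$$q_v\le Bp_v,\qquad2p_v\le q_v^+,\qquad q_v^+\Big(\ln\frac{q_v^+}{p_v}+3d+1\Big)\le\kappa\cdot\mathrm{kl}(q_v^+,q_v).\tag{8}$$
*Then for every $\beta\ge2$,*
$$\mathbb E_Q\,g_Z(A_\ell\cap M)\le O(\Gamma)\cdot\mathbb E_Q\mathbb E_R\,g(R\cap P_\ell),\quad\text{where }\ \Gamma=B+(d+\kappa\beta)\Big(1+\frac{\ln\ln n}{\ln\beta}\Big).$$

*Proof of the upper bounds in Theorem 1.3.* Each max gate *chooses* its first child of largest value on $A_\ell$. A subformula is *selected* if all max gates above it choose the child leading to it. The selected inputs form a compatible set, and $f(A_\ell)$ is the weight of the active probed ones among them. The *level* of a max gate is one plus the number of max gates above it.

Fix thresholds $1=C_0<C_1<\dots<C_d$. For a node $v$, let $q_v^{(j)}$ be its yes-probability given that the top $j$ max gates above its element choose the children leading to that element. Thus $q_v^{(0)}=p_v$. We ignore $v$ if its element is never selected when $v$ is reached. Otherwise, we assign $v$ to the gate above it of least level $j$ with $q_v^{(j)}>C_jp_v$, if there is one.

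Given that an unassigned node is reached and its element is selected, it is active with probability at most $C_dp_v$. Unassigned nodes therefore contribute at most
$$C_d\,\mathbb E\sum_{\text{selected }e\in P_\ell}p_ew_e\le C_d\cdot\mathsf{alg}.$$

Now take a max gate $g$ of level $j$. Let $Q$ be the walk conditioned on $g$ being selected, let $Z$ be its choice, and let $M$ be the set of nodes assigned to it. These nodes satisfy $q_v\le C_{j-1}p_v$ and $q_v^+>C_jp_v$. Provided that (8) holds, Lemma 4.1 bounds their contribution by
$$O(\Gamma)\cdot\mathbb E[g(R\cap P_\ell);\ g\text{ selected}].$$
Any two selected gates of one level have a sum gate as their lowest common ancestor. So on any set, their values add up to at most the value of $f$. Summing over the $d$ levels, with $B=C_d$, gives $\mathsf{adap}\le O(d\,\Gamma)\cdot\mathsf{alg}$.

It remains to choose thresholds for which (8) holds. Both choices below have $C_1\ge2$, so only the last condition needs checking. Put $\xi=q_v^+/q_v>C_j/C_{j-1}$. By (3) with $x=\ln\xi$, and since $q_v\le C_{j-1}p_v$,
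$$\mathrm{kl}(q_v^+,q_v)\ge q_v^+\big(\ln\xi-1+1/\xi\big),\qquad\ln(q_v^+/p_v)\le\ln\xi+\ln C_{j-1}.$$

- Take $\ln C_j=2\ln C_{j-1}+3d+3$. Then $\ln(q_v^+/p_v)+3d+1\le2(\ln\xi-1)$, so $\kappa=2$ works. With $\beta=d+1$, the gap is $O(d^2\ln\ln n/\ln(d+1))$ plus a term that depends only on $d$.

- Take $C_j=2(1+1/d)^j\le2\mathrm e$ for $j\ge1$. Then $\ln\xi-1+1/\xi\ge(1-1/\xi)^2/2\ge1/(2(d+1)^2)$. Also $\ln(q_v^+/p_v)+3d+1\le(\ln\xi-1+1/\xi)+3d+4$, so $\kappa=O(d^3)$ works. With $\beta=2$, the gap is $O(d^4\ln\ln n)$. ∎

To prove Lemma 4.1, we need to control the maxima nested below $g$ without paying for their fan-in. The following lemma pays for the number of active nodes instead.

**Lemma 4.2.** *Let $g$ be a read-once formula of depth at most $d$, and let $Q$ be a walk. Mark some nodes $v$ of $g$ with $q_v>0$, and give each a number $x_v>0$. On the random path, let $m$ be the number of active marked nodes, and define*
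$$\Phi=\sum_O\prod_{v\in O}x_v,\qquad V=\max_{O\subseteq A_\ell}\sum_{v\in O}\ln\Big(1+\frac{x_v}{q_v}\Big),$$
*where $O$ ranges over the compatible sets of marked nodes on the path, including the empty set. Then*
$$\mathbb E_QV\le\mathbb E_Q\big[(2d+1)\ln\Phi+dm\big].$$

*Proof.* By induction on the formula, for all trees and walks at once, we construct a positive martingale $Y$. It starts at one, changes only at marked nodes, and ends with
$$\ln Y\ge V-(2d+1)\ln\Phi-dm.\tag{9}$$
The lemma follows because $\mathbb E\ln Y\le0$. To *bet $z$ at $v$* means to multiply by
$$\frac{1+\mathbf 1(v\text{ active})\,z/q_v}{1+z},$$
which has conditional mean one.

For a single input, bet $x_v$ at its marked node if the path contains one. Then $\ln Y=V-\ln\Phi$.

For a sum gate, multiply the martingales of the children. They change at different nodes, so the product is a martingale. The quantities $V$, $\ln\Phi$ and $m$ all add over the children.

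For a max gate, say that a child is *opened* by its first active marked node. Let $X_v$ be the sum of $x_u$ over the marked nodes of the path up to and including $v$. Note that $1+X_v\le\Phi$.

Let $Y'$ bet $z_v=x_v/(1+X_v)$ at every marked node of a child that is not yet open. Since $z_v\le\ln(1+X_v)-\ln(1+X_v-x_v)$, the bets sum to at most $\ln\Phi$. Thus $\ln Y'\ge-\ln\Phi$, and every opening node $v$ satisfies
$$\ln Y'\ge\ln(1+z_v/q_v)-\ln\Phi\ge\ln(1+x_v/q_v)-2\ln\Phi.\tag{10}$$

Let $Y_j$ equal one until the $j$-th opening. Afterwards, let it follow the inductively given martingale of the child just opened, on the remaining subtree. Put $Y''=\sum_{j\ge1}2^{-j}Y_j$ and $Y=Y'Y''$. The two factors change at different nodes, so $Y$ is a martingale.

If $m=0$, then $V=0$ and $Y''=1$, so (9) holds. Otherwise an optimal set $O$ lies in the $j$-th opened child, for some $j\le m$. Let $v$ be that child's opening node. The induction hypothesis, applied to $O\setminus\{v\}$, gives
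$$\ln Y''\ge\ln Y_j-m\ge V-\ln(1+x_v/q_v)-(2d-1)\ln\Phi-dm.$$
Adding (10) proves (9). ∎

*Proof of Lemma 4.1.* Write $G(P)=\mathbb E_R\,g(R\cap P)$.

**Reduction to one scale.** It suffices to prove a bound of $O(\Gamma)$ under the assumption that $G(P_v)\le1/3$ for all $v\in M$. To see this, for each integer $s$ let $M_s$ consist of the $v\in M$ with $G(P_v)\in(2^{s-1},2^s]$. Nodes with $G(P_v)=0$ have weight zero.

Condition on the first node of $M_s$ that the walk reaches, and apply the special case to its subtree after scaling. The nodes of $M_s$ then contribute $O(\Gamma)\,2^s\,Q[G(P_\ell)>2^{s-1}]$. By subadditivity we may sum over $s$, and the sum is $O(\Gamma)\,\mathbb E_QG(P_\ell)$.

So assume that $G(P_v)\le1/3$ on $M$. By Lemma 2.1, (1) and $q_v\le Bp_v$, the nodes of $M$ with weight above one contribute at most $B/2$. Remove them from $M$.

**Classes.** For a node $v\in M$ of $g_i$, let $h_v=\Pr[g_i(R\cap P_v)>1]\le1/3$. Put $J=\lceil\log_\beta\ln n\rceil$. The *class* of $v$ is the largest $j\in\{0,\dots,J\}$ with $h_v\le\exp(-\beta^j)$. We show that each class contributes $O(d+\kappa\beta)$, which proves the lemma.

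Fix a class $j$ and put $\theta=\beta^j$. Let $S_i$ be the set of class-$j$ nodes of $g_i$ on the path. On any path, at most $\mathrm e^{\beta\theta}$ of the sets $S_i$ are non-empty. For $j=J$, this holds because $n\le\mathrm e^\theta$. For $j<J$, let $u$ be the last node of $M$ on the path. The children depend on disjoint sets of elements, so independence and Markov's inequality give
$$\sum_i\Pr[g_i(R\cap P_u)>1]\le\ln(3/2)<1.$$
Each non-empty $S_i$ contributes more than $\mathrm e^{-\beta\theta}$ to this sum.

**Information in one class.** When $S_i\ne\emptyset$, let $z_i$ be the conditional $Q$-probability of $Z=i$ on arrival at the first node of $S_i$. Apply (2) to the subtree at that node, and use $z\ln(1/z)\le\beta\theta z+\mathrm e^{-\beta\theta}$. This gives
$$\mathbb E_Q\sum_{v\in S_Z}\mathrm{kl}(q_v^+,q_v)\le\sum_i\mathbb E_Q\Big[z_i\ln\frac1{z_i};\,S_i\ne\emptyset\Big]\le\beta\theta+1.\tag{11}$$

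**Value in one class.** Fix a path. Reveal $R\cap S_i$ one element at a time, and close a batch whenever its $g_i$-value exceeds one. Each closed batch has value at most two. Each further batch closes with conditional probability at most $\Pr[g_i(R\cap S_i)>1]\le\mathrm e^{-\theta}$. So for $\lambda=\theta/4$, subadditivity gives
$$\mathbb E_R\,\mathrm e^{\lambda g_i(R\cap S_i)}\le\sum_{k\ge0}\mathrm e^{\lambda(2k+1)-k\theta}\le\mathrm e^{2\theta}.$$

Apply Lemma 4.2 to $g_i$ under $Q(\cdot\mid Z=i)$, marking its class-$j$ nodes with $x_v=p_v\mathrm e^{\lambda w_v}$. Since $p_v\le q_v^+/2\le1/2$, we have $1-p_v\ge\mathrm e^{-q_v^+}$. Every $O\subseteq S_i$ therefore satisfies
$$\Pr[R\cap S_i=O]\ge\exp\Big(-\sum_{v\in S_i}q_v^+\Big)\prod_{v\in O}p_v.$$
Multiplying by $\mathrm e^{\lambda g_i(O)}$ and summing over compatible $O$ shows that $\ln\Phi\le2\theta+\sum_{v\in S_i}q_v^+$.

Finally, $\lambda w_v\le\ln(1+x_v/q_v^+)+\ln(q_v^+/p_v)$, and the last term is positive. Using Lemma 4.2 and (1), and averaging over $i=Z$, we obtain
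$$\lambda\,\mathbb E_Q\,g_Z(A_\ell\cap S_Z)\le2(2d+1)\theta+\mathbb E_Q\sum_{v\in S_Z}q_v^+\Big(\ln\frac{q_v^+}{p_v}+3d+1\Big).$$
By (8) and (11), the last expectation is at most $\kappa(\beta\theta+1)$. Dividing by $\lambda$ gives $O(d+\kappa\beta)$, as required. ∎

### 4.2 Adaptivity Gap Lower Bound

For $d=1$, use the first instance of §3.3, which has $kN_0$ elements. For $d\ge2$, let $r=\lfloor d/2\rfloor$. Given $k\ge1$, set
$$t=8r^3k^2,\qquad N_k=t,\qquad N_{j-1}=2N_j(tN_j)^r,\qquad b=tN_0,\qquad\mu_j=\frac2{tN_j}.$$

A *stage-$j$ gadget* is the tree function of a complete $b$-ary tree of height $r$, with each edge active with probability $\mu_j/b$. Let $f_0=0$. Let $f_s$ be the maximum of $N_0$ *groups*, where each group is the sum of one gadget of every stage $1,\dots,k$ and one copy of $f_{s-1}$. All copies use fresh elements. The objective is $f_r$, which has $r$ levels of groups and depth $2r\le d$.

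A set of probes is feasible if there is a nested sequence of groups, one per level and called the *spine*, such that:

1. each probe lies in one of the $k$ gadgets of a spine group, or of a sibling of a spine group;
2. at each level, at most $N_{j-1}$ stage-$j$ gadgets receive probes;
3. in each gadget, at most $b$ edges of each height are probed.

This constraint is downward-closed.

- The adaptive strategy tests a gadget by probing the $b$ child edges of its current vertex and following an active one, stopping if there is none. It reaches a leaf with probability at least $(\mu_j/2)^r=2N_j/N_{j-1}$, and the gadget then has value $r$. The strategy runs the tournament with these tests and recurses inside one survivor. All $rk$ stages succeed with probability at least $1-rk\,\mathrm e^{-t/4}\ge1/2$, in which case the value is $r^2k$.

- Fix a feasible set. A linear function of $f_r$ follows the spine for some levels and then meets probes in at most one other group. So the value is at most one, plus the number of active probes in gadgets of spine groups, plus the number of compatible pairs of active probes among the gadgets of a common group.

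  The probes in a stage-$j$ gadget have total probability at most $r\mu_j\le2r/t$. The spine therefore contributes at most $2r^2k/t\le1/4$ in expectation.

  At one level, the expected number of pairs within stage-$j$ gadgets is at most $N_{j-1}\cdot rb\cdot r(\mu_j/b)^2\le r^2/t$, since an edge has fewer than $r$ ancestors. For stages $i<j$, it is at most $N_{j-1}(r\mu_i)(r\mu_j)\le r^2N_i\mu_i=2r^2/t$. Over all levels and stages, pairs contribute at most $2r^3k^2/t=1/4$.

The non-adaptive value is thus at most $3/2$, and the gap is at least $r^2k/3$.

The number of elements is at most $r^2kN_0^rb^r\le N_0^{3r+1}$. Since $N_{j-1}\le N_j^{2r+2}$, its logarithm is at most
$$(3r+1)(2r+2)^k\ln t.\tag{12}$$
For fixed $d$ and $n\to\infty$, we can therefore take $k=(1-o(1))\ln\ln n/\ln(2r+2)$. This completes the proof of Theorem 1.3.

## 5 Conclusions

For XOS objectives of constant frequency, and for read-once formulas of constant depth, the worst-case adaptivity gap is doubly logarithmic. In particular, neither restriction gives a constant gap.

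Two quantitative questions remain open. For disjoint supports under a cardinality constraint, we place the coefficient of $\ln\ln W$ between $1/\ln2$ and $1/\ln\varphi$, but do not determine it.

Also, our threshold $n_0(d)$ is very large, and we do not have tight bounds when the depth grows quickly with $n$. Taking $k=1$ in (12) shows that depth $O(\sqrt{\log n/\log\log n})$ already gives the $\Omega(\log n/\log\log n)$ gap of [GNS17]. By Theorem 1.3, a read-once formula with that gap needs depth at least $(\log n)^{1/4-o(1)}$. It would be interesting to find the right exponent.

## References

[BIK07] M. Babaioff, N. Immorlica and R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.

[BN14] N. Bansal and V. Nagarajan. On the adaptivity gap of stochastic orienteering. *IPCO*, 2014.

[BSZ19] D. Bradac, S. Singla and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*, 2019. arXiv:1902.01461.

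[dlPG99] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

[GKNR12] A. Gupta, R. Krishnaswamy, V. Nagarajan and R. Ravi. Approximation algorithms for stochastic orienteering. *SODA*, 2012.

[GN13] A. Gupta and V. Nagarajan. A stochastic probing problem with applications. *IPCO*, 2013.

[GNS16] A. Gupta, V. Nagarajan and S. Singla. Algorithms and adaptivity gaps for stochastic probing. *SODA*, 2016.

[GNS17] A. Gupta, V. Nagarajan and S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*, 2017. arXiv:1608.00673.

[HKLW22] L. Hellerstein, D. Kletenik, N. Liu and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. arXiv:2208.03810, 2022.

[KKS13] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

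[KMS24] T. Kesselheim, M. Molinaro and S. Singla. Supermodular approximation of norms and applications. *STOC*, 2024. arXiv:2406.15180.

[LLZ25] J. Li, Y. Liu and Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. *FOCS*, 2025.

[PRS23] K. Patton, M. Russo and S. Singla. Submodular norms with applications to online facility location and stochastic probing. *APPROX/RANDOM*, 2023. arXiv:2310.04548.

[RS26] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[RVR16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[RZ16] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[Vöc03] B. Vöcking. How asymmetry helps load balancing. *Journal of the ACM*, 50(4), 2003.
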